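# The Price of a Polytope Certificate for ReLU-Layers on the Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polytope bias estimation (PBE) of Haider, Ehler and Balazs certifies that a ReLU-layer is injective on a ball by inspecting the convex hull of its weight vectors. This paper studies how far the certificate reaches when the weights are designed for it. Consider $n+k$ unit weight vectors in $\mathbb R^n$, the bias $-1$, and the ball of radius $r$. In high dimension, injectivity itself is available with $k\le r^2$. For the PBE, $k=1$ suffices up to $r=\sqrt2$, and for every fixed larger radius the least possible $k$ is of order $\log n$. For large $n$ and $4\le r\le n^{1/13}$, every frame needs $k\ge r^3/36$, and every frame with upper frame bound $B$ needs $k\ge r^4/(64B)$. We construct nearly tight frames with $k=O(r^4\log^2 r\log n)$, so the exponent $4$ is sharp for bounded $B$.

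## 1. Introduction

A ReLU-layer multiplies its input by a weight matrix, subtracts a bias, and sets the negative entries to zero. The last step discards information, so the layer can be inverted only if the surviving entries always determine the input. Bruna et al. [5] and Puthawala et al. [18] expressed this as a spanning condition on the active weight vectors. Deciding the condition on $\mathbb R^n$ is coNP-complete [9]. For Gaussian weights without bias it has a sharp threshold, predicted by Maillard et al. [15] and established by Xie [20].

On all of $\mathbb R^n$, an injective layer needs at least $2n$ neurons [11]. On a ball, fewer can suffice. Haider, Ehler and Balazs [10] studied this setting with frame theory and introduced the *polytope bias estimation* (PBE). It assigns a bias to the weights such that the vertices of each facet of their convex hull are active on the part of the ball in the cone over that facet. This proves injectivity and supplies one reconstruction formula per facet. They leave open how much the estimation loses [10, Section 4.3]. Their later paper [11] compares it with a maximal bias and reports agreement for regular simplicial polytopes. The related question of how many vectors allow recovery from saturated measurements on the ball was posed by Alharbi et al. [1].

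We ask how many neurons the PBE needs for a given radius when the weights may be chosen freely. We prove that it needs more than injectivity does, whatever the weights are. For layers with bounded upper frame bound, the number of neurons beyond $n$ must grow like the fourth power of the radius, whereas the second power is enough for injectivity. We also construct weights that attain the fourth power up to logarithms. In particular, $n+O(\log n)$ neurons can be certified on any fixed ball. We know of no earlier lower bound that separates the PBE from injectivity for all weights, and of no earlier family of redundancy below two whose certified radius is unbounded.

Section 2 fixes the notation and defines the quantity to be studied. Section 3 gives two examples and the main theorem. Section 4 presents the lower bounds and the construction, and says what remains open. The proofs are collected in the appendix.

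## 2. Mathematical Context

### 2.1. Frames and ReLU-layers

Let $\mathbb B_r$ be the closed Euclidean ball of radius $r$ in $\mathbb R^n$, let $\mathbb B=\mathbb B_1$, and let $\mathbb S$ be the unit sphere. The symbol $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm. We put $s_+=\max(s,0)$ and $s_-=\max(-s,0)$.

A collection $X=(x_i)_{i\in I}\subseteq\mathbb S$ with $|I|=m$ is a *frame* with bounds $0<A\le B$ if
$$A\|x\|^2\le\sum_{i\in I}\langle x,x_i\rangle^2\le B\|x\|^2\qquad(x\in\mathbb R^n).$$
Its *excess* is $k=m-n$. This is the dimension of its space of linear dependencies,
$$L=\Big\{\ell\in\mathbb R^m:\sum_i\ell_ix_i=0\Big\}.$$

The ReLU-layer with bias $\alpha\in\mathbb R^m$ is
$$C_\alpha x=\big((\langle x,x_i\rangle-\alpha_i)_+\big)_{i\in I}.$$
The element $x_i$ is *active* at $x$ if $\langle x,x_i\rangle\ge\alpha_i$. The frame is *$\alpha$-rectifying* on $\mathbb B_r$ if the active elements span $\mathbb R^n$ at every $x\in\mathbb B_r$. In that case $C_\alpha$ is injective on $\mathbb B_r$ [10, Theorem 3.2].

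### 2.2. The Polytope Bias Estimation

Let $P_X$ be the convex hull of $X$. The frame is *omnidirectional* if $0$ is an interior point of $P_X$. For a facet $F$ of $P_X$, write $I_F=\{i:x_i\in F\}$. We use three properties of an omnidirectional $X\subseteq\mathbb S$:

- The cones over the facets cover $\mathbb R^n$.
- Each set $I_F$ has at least $n$ elements.
- Each index belongs to some $I_F$.

The PBE is the bias
$$\alpha_i^{\mathbb B}=\min\{\langle y,x_i\rangle:\ F\text{ a facet with }i\in I_F,\ y\in\operatorname{cone}(F)\cap\mathbb B\}.$$
By [10, Theorem 4.4], $X$ is $\alpha^{\mathbb B}$-rectifying on $\mathbb B$. By homogeneity it is $r\alpha^{\mathbb B}$-rectifying on $\mathbb B_r$. (This is the scaling in [11]; the factor $r^{-1}$ printed in [10] should read $r$.)

### 2.3. Certified Radii

Only the ratio of radius to bias matters, so we fix the bias at $-1$.

**Definition 2.1 ($r$-certified).** An omnidirectional frame $X\subseteq\mathbb S$ is *$r$-certified* if $r\alpha_i^{\mathbb B}\ge-1$ for all $i$. Equivalently, for every facet $F$,
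$$\langle y,x_i\rangle\ge-\frac{\|y\|}{r}\qquad\text{for all }y\in\operatorname{cone}(F),\ i\in I_F.\tag{1}$$

If the PBE verifies injectivity on $\mathbb B_r$ for any bias with entries in $[-1,1]$, then $X$ is $r$-certified. The lower bounds below therefore cover non-constant biases too.

Let $\kappa(n,r)$ be the least excess of an $r$-certified frame in $\mathbb R^n$. For $B\ge2$, let $\kappa_B(n,r)$ be the least excess among those with upper frame bound $B$. The frame $(\pm e_1,\dots,\pm e_n)$ is $r$-certified for every $r$, so
$$1\le\kappa(n,r)\le\kappa_B(n,r)\le n.$$

## 3. The Excess Needed on $\mathbb B_r$

We begin with two points of comparison.

**Example 1 (The simplex).** Let $X$ consist of the $n+1$ vertices of a regular simplex. Let $F$ be the facet opposite to $x_j$, and let $i\ne j$. The unit vector $u=(x_i-x_j)/\|x_i-x_j\|$ has non-negative inner product with all of $\operatorname{cone}(F)$, and $\langle u,x_i\rangle=\sqrt{(n+1)/(2n)}$. Splitting $x_i$ along $u$ and $u^\perp$ gives
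$$\langle y,x_i\rangle\ge-\sqrt{\tfrac{n-1}{2n}}\,\|y\|\qquad(y\in\operatorname{cone}(F)).$$
Thus $X$ is $\sqrt2$-certified. For $n=2,3$ we recover the values $-1/2$ and $-1/\sqrt3$ from [10].

**Example 2 (Injectivity with small excess).** Let $r\ge1$, $k=\lfloor r^2\rfloor$ and $n\ge2k$. Split $\mathbb R^n$ into $k$ orthogonal subspaces of dimension at least two, and place a regular simplex in each. This is a classical packing configuration [13]. It has excess $k$ and upper frame bound $3/2$. Distinct elements have non-positive inner products, so every sum of $k+1$ of them has norm at most $\sqrt{k+1}<(k+1)/r$.

Perturb the vectors slightly on $\mathbb S$, so that any $n$ are independent, the upper frame bound stays below $2$, and these sums still have norm less than $(k+1)/r$. By Cauchy–Schwarz, no $x\in\mathbb B_r$ satisfies $\langle x,x_i\rangle<-1$ for $k+1$ indices. At least $n$ elements are therefore active, and the layer with bias $-1$ is injective on $\mathbb B_r$.

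So an excess of at most $r^2$, independent of the dimension, is enough for injectivity. Our main result shows that the PBE requires more, in terms of both $n$ and $r$.

**Theorem 3.1 (Least excess for the PBE).** *Let $B\ge2$.*

*(i) If $r\le\sqrt2$, then $\kappa(n,r)=\kappa_B(n,r)=1$. For every fixed $r>\sqrt2$, both quantities are $\Theta(\log n)$ as $n\to\infty$.*

*(ii) There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$ and $4\le r\le n^{1/13}$,*
$$\frac{r^4}{64B}\ \le\ \kappa_B(n,r)\ \le\ C\,r^4(\ln r)^2\ln n$$
*and*
$$\kappa(n,r)\ \ge\ \max\Big\{\frac{r^3}{36},\ c\,r^2\ln n\Big\}.$$

In particular, $\kappa_B(n,r)=r^{4+o(1)}$ when $B$ is fixed and $r=n^\gamma$ with $0<\gamma\le1/13$. The theorem combines the results of the next section; see Appendix A.1.

## 4. Convex Polytopes with Few Vertices

The lower bounds start from the observation that (1) limits the coefficients with which a vector is expanded over a facet. For every $y\in\mathbb R^n$, choose a facet whose cone contains $y$ and an expansion
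$$y=\sum_{j\in I}\mu_j(y)\,x_j,\qquad\mu(y)\ge0,$$
supported on the vertices of that facet.

**Lemma 4.1.** *Let $X$ be $r$-certified with excess $k$, where $r>1$.*

*(i) For all $y$ and $j$,*
$$\mu_j(y)\le\Big(\langle y,x_j\rangle+\frac{\|y\|}{\sqrt{r^2-1}}\Big)_+.$$

*(ii) For every $y$, at most $k$ indices satisfy $\langle y,x_j\rangle<-\|y\|/r$.*

*(iii) For every $J\subseteq I$, we have $\|\sum_{j\in J}x_j\|\le|J|/r+k$.*

### 4.1. Lower Bounds

The vectors $e_j+\mu(-x_j)$ belong to the $k$-dimensional space $L$. Once $r>\sqrt2$, Lemma 4.1 keeps most of them apart, and a volume comparison bounds their number. Arguments of this type are familiar from perturbed identity matrices [2] and Gelfand widths [8].

**Theorem 4.2 (Beyond the simplex).** *Let $X$ be $r$-certified with excess $k$, where $r>\sqrt2$. With $\varepsilon=\frac12\big(1-(r^2-1)^{-1/2}\big)$,*
$$k+1\ge\frac{\ln n}{\ln(9/\varepsilon)}.$$

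For large $r$ there is a stronger obstruction. Take a suitable vertex $x_i$ of a facet $F$, expand $-x_i$, and delete the at most $k$ terms outside $I_F$. What remains lies in $\operatorname{cone}(F)$. It can satisfy (1) only if the deleted part has norm at least of order $r$. But each deleted coefficient is only $O(1/r)$, so many terms must have been deleted.

**Theorem 4.3 (Large radii).** *Let $r\ge4$ and $n\ge r^6$. Let $X$ be $r$-certified with excess $k$ and upper frame bound $B$. Then, with an absolute constant $c>0$,*
$$\text{(i)}\ \ k\ge\frac{r^4}{64B},\qquad\text{(ii)}\ \ k\ge\frac{r^3}{36},\qquad\text{(iii)}\ \ k\ge c\,r^2\ln n.$$

Appendices A.2–A.4 contain the proofs of the lemma and of both theorems.

### 4.2. A Nearly Tight Frame with Large Certified Radius

We prescribe the space $L$ of dependencies and obtain the frame by projection, as in Gale duality [21].

**Parameters.** For a large integer $R$ and $n\ge3$, put
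$$\Lambda=\ln(R^2),\qquad d=\lceil R^4\Lambda^2\ln n\rceil,\qquad k=d+1,\qquad m=n+k,$$
and assume $n\ge d^3$. The index set $I$ consists of $d$ *blocks*
$$\{(v,p):p=\pm1,\dots,\pm R^2\},\qquad v=1,\dots,d,$$
and $m-2R^2d$ further indices, which we call *free*.

**The dependencies.** Let
$$\gamma_p=\operatorname{sign}(p)\Big(1-\frac{\ln|p|}{2\Lambda}\Big),$$
so that $\gamma_{\pm1}=\pm1$ and $1/2\le|\gamma_p|\le1$. Let $E$ be the $d\times m$ matrix whose column $(v,p)$ is $\gamma_pe_v$ and whose free columns are zero. Let $H$ be a $d\times m$ matrix with independent standard normal entries. Define
$$G=\frac Rd\,H,\qquad M=E+G,\qquad L=\{\tau\mathbf 1+M^\top\theta:\ \tau\in\mathbb R,\ \theta\in\mathbb R^d\}.$$

**The frame.** Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $L^\perp$, and put
$$w_i=\|\Pi e_i\|,\qquad x_i=\Pi e_i/w_i.\tag{2}$$
Almost surely, $\mathbf 1$, $e_i$ and the rows of $M$ are independent for every $i$. Then $L^\perp\cong\mathbb R^n$ and all $w_i>0$. The $x_i$ span $L^\perp$ and satisfy $\sum_iw_ix_i=0$, so $X$ is omnidirectional. Here $L$ is the space of dependencies of the vectors $\Pi e_i$ before normalization.

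Condition (1) for this frame follows from an inequality on $L$.

**Lemma 4.4.** *There are absolute constants $R_0,C_1$ such that, for $R\ge R_0$ and $n\ge d^3$, the following holds with positive probability. For every facet $F$ of $P_X$, every $i\in I_F$ and every $\ell\in L$,*
$$\ell_i\le\frac{C_1}{R}\Big(\sum_{j\notin I_F}\ell_j^2+\sum_{j\in I_F}(\ell_j)_-^2\Big)^{1/2}.\tag{3}$$

The idea of the proof in Appendix A.5 is a dichotomy. A facet may omit exactly one of $(v,1),(v,-1)$ from almost every block, and little else. It then determines a sign vector, and this vector has small correlation with each column of $G$ indexed by $I_F$. A facet can produce a larger correlation only by omitting many other indices. The graded values $\gamma_p$ ensure that those indices enlarge the right-hand side of (3) enough to compensate.

The link between faces of polytopes and non-negative solutions of random linear systems is as in Donoho and Tanner [7]. We also borrow an estimate of Kashin type [12, 17], and the Gaussian conditioning technique of Bolthausen [4] and of Bayati and Montanari [3].

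**Theorem 4.5 (Construction).** *There is an absolute constant $C$ with the following property. Let $r\ge2$, $n\ge3$ and $K=Cr^4(\ln r)^2\ln n$. If $n\ge K^3$, there is an $r$-certified frame in $\mathbb R^n$ with excess at most $K$ and frame bounds $1$ and $1+r^{-2}$.*

This is deduced from the lemma in Appendix A.6.

### 4.3. Remarks on the Sharpness of the Bounds

**Other subdivisions.** The lower bounds use only (1) and the three properties listed in Section 2.2. They remain true when the facets are replaced by any family of sub-collections with these properties. Choosing another triangulation of the sphere with vertex set $X$ therefore cannot remove the loss.

**Size of the loss.** Let $n\ge k^2$ with $k$ large. Example 2 gives a layer with excess $k$ and upper frame bound $2$ that is injective on the ball of radius $\sqrt k$. By Theorem 4.3, no frame with that excess and frame bound is certified beyond radius $(128k)^{1/4}$.

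**Open points.** Without a restriction on the upper frame bound, our results place the exponent of $r$ between $3$ and $4$ and do not determine it. We also do not determine the logarithmic factors when $r$ and $n$ grow together. The range $r\le n^{1/13}$ has not been optimized.

## 5. Conclusion

We studied the best radius that the polytope bias estimation can certify when the weights are free. In high dimension, the value $\sqrt2$ of the simplex is asymptotically optimal until the excess reaches the order $\log n$, and at that order every fixed radius becomes attainable. For bounded upper frame bound, the required excess is $r^4$ up to logarithmic factors, while $r^2$ suffices for injectivity. A certificate that closes this gap must use active sub-frames whose cones need not contain the input.

## References

[1] W. Alharbi, D. Freeman, D. Ghoreishi, B. Johnson, N. L. Randrianarivony. Declipping and the recovery of vectors from saturated measurements. arXiv:2402.03237, 2024.

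[2] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18, 2009.

[3] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57, 2011.

[4] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.

[5] J. Bruna, A. Szlam, Y. LeCun. Signal recovery from pooling representations. *ICML*, 2014.

[6] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.

[7] D. L. Donoho, J. Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. *PNAS* 102, 2005.

[8] S. Foucart, A. Pajor, H. Rauhut, T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity* 26, 2010.

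[9] V. Froese, M. Grillo, M. Skutella. Complexity of injectivity and verification of ReLU neural networks. arXiv:2405.19805, 2024.

[10] D. Haider, M. Ehler, P. Balazs. Convex geometry of ReLU-layers, injectivity on the ball and local reconstruction. *ICML*, PMLR 202:12339–12350, 2023.

[11] D. Haider, M. Ehler, P. Balazs. Injectivity of ReLU-layers: tools from frame theory. arXiv:2406.15856, 2024.

[12] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977.

[13] W. Kuperberg. Optimal arrangements in packing congruent balls in a spherical container. *Discrete Comput. Geom.* 37, 2007.

[14] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[15] A. Maillard, A. S. Bandeira, D. Belius, I. Dokmanić, S. Nakajima. Injectivity of ReLU networks: perspectives from statistical physics. arXiv:2302.14112, 2023.

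[16] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[17] Y. Plan, R. Vershynin. Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom.* 51, 2014.

[18] M. Puthawala, K. Kothari, M. Lassas, I. Dokmanić, M. de Hoop. Globally injective ReLU networks. *J. Mach. Learn. Res.* 23, 2022.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] X. Xie. The injectivity threshold of a Gaussian ReLU layer. arXiv:2610.07492, 2026.

[21] G. M. Ziegler. *Lectures on Polytopes*. Springer, 1995.

## A. Proofs

We use the standard volume bound [16]. In a $k$-dimensional normed space, a subset of a ball of radius $\varrho$ with mutual distances at least $\eta$ has at most $(1+2\varrho/\eta)^k$ points. Consequently, every subset of that ball contains an $\eta$-net of at most this size.

### A.1. Theorem 3.1

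*Proof.* The case $r\le\sqrt2$ is Example 1, whose upper frame bound is $(n+1)/n\le2$. For fixed $r>\sqrt2$, apply Theorem 4.2, and Theorem 4.5 with radius $\max(r,2)$.

For (ii), the assumption $r\le n^{1/13}$ gives $n\ge r^6$. It also gives $K^3=O(n^{12/13}(\ln n)^9)$, which is at most $n$ for large $n$. Hence Theorems 4.3 and 4.5 apply. ∎

### A.2. Lemma 4.1

*Proof.* Let $F$ be the facet chosen for $y$.

(i) Suppose $\mu_j(y)>0$. Then $j\in I_F$, and $y'=y-\mu_j(y)x_j$ lies in $\operatorname{cone}(F)$. Put
$$\beta=-\langle y',x_j\rangle=\mu_j(y)-\langle y,x_j\rangle.$$
The vectors $y$ and $y'$ have the same component orthogonal to $x_j$, so $\|y'\|^2\le\beta^2+\|y\|^2$. If $\beta>0$, then (1) gives $r^2\beta^2\le\beta^2+\|y\|^2$. In all cases $\beta\le\|y\|/\sqrt{r^2-1}$.

(ii) By (1), these indices lie outside $I_F$, and $|I\setminus I_F|\le k$.

(iii) Put $z=\sum_{j\in J}x_j$ and apply (ii) to $-z$. This gives
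$$\|z\|^2=\sum_{j\in J}\langle z,x_j\rangle\le(|J|/r+k)\|z\|.\qquad∎$$

### A.3. Theorem 4.2

*Proof.* Put $\ell^j=e_j+\mu(-x_j)\in L$. Since $(r^2-1)^{-1/2}=1-2\varepsilon$, Lemma 4.1(i) gives $\ell^j_j=1$ and
$$0\le\ell^j_i\le\big(1-2\varepsilon-\langle x_i,x_j\rangle\big)_+\le2\qquad(i\ne j).$$
By the volume bound in $(L,\|\cdot\|_\infty)$, the vectors $\ell^j$ are covered by at most $(9/\varepsilon)^k$ balls of radius $\varepsilon/2$.

If $\ell^i$ and $\ell^j$ lie in the same ball and $i\ne j$, then $\ell^j_i\ge1-\varepsilon$. Hence $\langle x_i,x_j\rangle\le-\varepsilon$. If $q$ unit vectors have pairwise inner products at most $-\varepsilon$, the squared norm of their sum is at most $q-q(q-1)\varepsilon$, so $q\le1+1/\varepsilon$. Therefore
$$n\le(1+1/\varepsilon)(9/\varepsilon)^k\le(9/\varepsilon)^{k+1}.\qquad∎$$

### A.4. Theorem 4.3

*Proof.* Put $t=1/r\le1/4$, and note that $(r^2-1)^{-1/2}\le2t$. Fix a facet $F$ and let $T=I\setminus I_F$, so $|T|\le k$.

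Suppose that $i\in I_F$ satisfies
$$\langle x_i,x_j\rangle\ge-t\qquad\text{for all }j\in T.\tag{4}$$
Let $\mu=\mu(-x_i)$. By Lemma 4.1(i), $\mu_j\le3t$ for $j\in T$. Define
$$v=\sum_{j\in T}\mu_jx_j,\qquad y=-x_i-v=\sum_{j\in I_F}\mu_jx_j\in\operatorname{cone}(F).$$
Applying (1) to $y$ and $x_i$ gives
$$1\le-\langle v,x_i\rangle+t(1+\|v\|).\tag{5}$$
Parts (i) and (ii) use (5) with different choices of $i$.

**(i)** Assume $Bk<r^4/64$. Let $P$ be the orthogonal projection onto the span of $(x_j)_{j\in T}$. The upper frame bound gives $\sum_i\|Px_i\|^2\le Bk$. So some $i\in I_F$ has $\|Px_i\|^2\le Bk/n\le t^2$.

This index satisfies (4), and $|\langle v,x_i\rangle|\le t\|v\|$. The frame bound also gives $\|v\|\le3t\sqrt{Bk}$. Now (5) yields the contradiction
$$1\le t+6t^2\sqrt{Bk}<\tfrac14+\tfrac34.$$

**(ii)** Assume $k<r^3/36$. Since $m\ge r^6$, we have $2k\le t^2m$ and $k+k^2\le m/2$.

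For $j\in T$, choose a facet $F'$ containing $x_j$, and let $J=\{i\in I_{F'}:\langle x_i,x_j\rangle<0\}$. At most $k$ indices lie outside $I_{F'}$. By (1) and Lemma 4.1(iii),
$$\sum_{i\in I}\langle x_i,x_j\rangle_-\le k+t\Big\|\sum_{i\in J}x_i\Big\|\le k+t^2m+tk\le2t^2m.$$
By Lemma 4.1(ii), at least $m-k-k^2\ge m/2$ indices of $I_F$ satisfy (4). Averaging over them, we find one with
$$\sum_{j\in T}\langle x_i,x_j\rangle_-\le4t^2k.$$
For this index, $-\langle v,x_i\rangle\le12t^3k$.

The vector $y$ also lies in the cone of the facet chosen for $-x_i$. Every $x_j$ with $\mu_j>0$ is a vertex of that facet. Hence (1) gives $-\langle v,y\rangle\le3t^2k\|y\|$, and
$$\|v\|^2=-\langle v,x_i\rangle-\langle v,y\rangle\le\|v\|+3t^2k(1+\|v\|).$$
Considering $\|v\|\le1$ and $\|v\|>1$ separately, we get $\|v\|\le1+6t^2k$. Then (5) gives $1\le2t+18t^3k<1$, a contradiction.

**(iii)** For $4\le r<12$, the claim follows from Theorem 4.2 and $k\ge1$. If $k>tn$, then $k>r^2\sqrt n\ge r^2\ln n$. So assume $r\ge12$ and $k\le tn$.

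Choose $I_1\subseteq I_F$ with $n$ elements and put $N=\lfloor r^2/144\rfloor$. For $S\subseteq I_1$, let $z_S=\sum_{j\in S}x_j$. Lemma 4.1(iii) gives $\|z_{I_1}\|\le2tn$. For a uniformly random $N$-element subset $S$,
$$\mathbb E\|z_S\|^2=N+\frac{N(N-1)}{n(n-1)}\big(\|z_{I_1}\|^2-n\big)\le N+4t^2N^2\le2N.$$
Thus at least half of these subsets satisfy $\|z_S\|\le2\sqrt N$. For such an $S$ and any $i\in I_1$, condition (1) and Lemma 4.1(i) give
$$\mu_i(-z_S)\le3t\|z_S\|\le\tfrac12.$$

Restrict the vectors $\mathbf 1_S+\mu(-z_S)\in L$ to $I_1$. Their entries lie in $[1,3/2]$ on $S$ and in $[0,1/2]$ elsewhere. They therefore have mutual sup-distances at least $1/2$, in a space of dimension at most $k$. The volume bound gives
$$7^k\ge\tfrac12\tbinom nN\ge\tfrac12(n/N)^N\ge n^{2N/3}.$$
Since $N\ge r^2/288$, the claim follows. ∎

### A.5. Lemma 4.4

In this proof, $C$ denotes absolute constants that may change from line to line and do not depend on $R_0$. We take $R_0$ sufficiently large. Put $\delta=R/\sqrt d$. The choice of parameters gives
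$$d^{-1/2}\le\delta\le\delta\Lambda\sqrt{\ln n}\le\frac1R,\qquad R^2\le\frac d{\ln n},\qquad m\le2n.\tag{6}$$

Write $g_i=Ge_i$, and let $G_J$ be the submatrix of $G$ with columns in $J$. Let $I_0=\{(v,\pm1):v\le d\}$. Define $\psi:\mathbb R^d\to\mathbb R^m$ by
$$\psi(\xi)_{(v,1)}=(\xi_v)_-,\qquad\psi(\xi)_{(v,-1)}=(\xi_v)_+,$$
with all other entries zero. This map is $1$-Lipschitz and satisfies $\|\psi(\xi)\|=\|\xi\|$.

For each integer $1\le N\le d/\ln n$, fix a $\delta^2$-net $\mathcal N_N$ in the set of unit vectors of $\mathbb R^m$ with at most $3N$ non-zero entries. By the volume bound, we may take $|\mathcal N_N|\le(3m/\delta^2)^{3N}\le n^{CN}$.

We first isolate the properties of $G$ that are needed.

**Lemma A.1.** *With positive probability, all of the following hold.*

*(a) We have $\|G\mathbf 1\|\le C\delta\sqrt n$, and for every $J\subseteq I$,*
$$\|G_{I_0\cup J}\|\le C\delta\Big(1+\sqrt{|J|\ln n/d}\Big).$$
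*In particular, $\|g_i\|\le C\delta$ for all $i$.*

*(b) If $\|z\|_1\le R\|z\|$, then $\|Gz\|_1\ge R\|z\|/2$.*

*(c) Let $1\le N\le d/\ln n$, $s\in\mathcal N_N$ and $i\in I$. If $z=s+\psi(Gs)$ satisfies $\|z\|\le2$, then*
$$\|Gz+\delta g_i\|_1-\|Gz\|_1\le R\big(\|z+\delta e_i\|-\|z\|\big)_++C\delta^2\big(R+\sqrt{N\ln n}\big).$$

*Proof.* We show that each item fails with probability less than $1/4$.

(a) A standard Gaussian $p\times q$ matrix has norm greater than $\sqrt p+\sqrt q+u$ with probability at most $e^{-u^2/2}$ [6, Theorem II.13]. Apply this to $H_{I_0\cup J}$ with $u^2=8(|J|+1)\ln n$. The total failure probability is at most
$$\sum_{N\ge0}m^Nn^{-4(N+1)}\le2n^{-4}.$$
Since $G=\delta H/\sqrt d$, the bound on the submatrices follows. The bound on $G\mathbf 1$ follows from $\mathbb E\|G\mathbf 1\|^2=\delta^2m$ and Markov's inequality.

(b) Let $Z\subset\mathbb R^m$ be bounded, and let $h$ be a standard Gaussian vector in $\mathbb R^m$. Symmetrization and contraction [14] give the following estimate; see [17, Lemma 2.1]:
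$$\mathbb E\sup_{z\in Z}\Big|\|Hz\|_1-d\sqrt{2/\pi}\,\|z\|\Big|\le4\sqrt d\ \mathbb E\sup_{z\in Z}|\langle h,z\rangle|.$$
Take $Z=\{z:\|z\|=1,\ \|z\|_1\le R\}$ and use $\mathbb E\|h\|_\infty\le\sqrt{2\ln(2m)}$. By (6),
$$\mathbb E\sup_{z\in Z}\Big|\|Gz\|_1-R\sqrt{2/\pi}\Big|\le4R\delta\sqrt{2\ln(2m)}\le C.$$
Since $\sqrt{2/\pi}>1/2$ and $R\ge R_0$, Markov's inequality proves (b).

(c) Fix $N,s,i$. The vector $z$ is a function of $Hs$. Choose orthonormal vectors $q_2,q_3\in s^\perp$, measurably in $Hs$, such that $z$ and $e_i$ lie in the span of $s,q_2,q_3$. The restriction of $H$ to $s^\perp$ is independent of $Hs$. Hence
$$W=[Hs,\ Hq_2,\ Hq_3]$$
is a standard Gaussian $d\times3$ matrix.

Fix $a,b\in\mathbb R^3$ with $\|a\|\le2$ and $\|b\|=1$. The difference $\|W(a+\delta b)\|_1-\|Wa\|_1$ is a sum of $d$ independent terms. The $v$-th term is at most $\delta|(Wb)_v|$ in absolute value, so its subgaussian norm is at most $C\delta$. By Hoeffding's inequality for subgaussian variables [19, Section 2.6], with probability at least $1-2e^{-u}$,
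$$\|W(a+\delta b)\|_1-\|Wa\|_1\le d\sqrt{2/\pi}\big(\|a+\delta b\|-\|a\|\big)+C\delta\sqrt{du}.\tag{7}$$
Also, $\|W\|\le C\sqrt{d+u}$ with probability at least $1-e^{-u}$.

Let $a$ and $b$ range over $\delta^2$-nets. For each $N$ there are at most $n^{CN}$ choices of $(s,i,a,b)$. Take $u=C'N\ln n$ with a large absolute constant $C'$. A union bound shows that, with probability greater than $3/4$, both estimates hold for all these choices and all $N$.

Since $u\le C'd$, we then have $\|W\|\le C\sqrt d$. Both sides of (7) are therefore $Cd$-Lipschitz in $(a,b)$, and (7) extends to all admissible $a,b$ with an additional error $C\delta^2d$. Take for $a,b$ the coordinates of $z,e_i$ in the basis $s,q_2,q_3$, and multiply by $R/d=\delta/\sqrt d$. ∎

*Proof of Lemma 4.4.* Fix a matrix $G$ that satisfies Lemma A.1 and the almost sure independence conditions after (2). The rest of the argument is deterministic. Fix a facet $F$ and an index $i\in I_F$. Put $T=I\setminus I_F$, so $|T|\le k$.

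**Step 1: The facet as a non-negative vector.** There is $a\in L^\perp$ such that $\langle a,x_j\rangle=a_j/w_j\le1$, with equality exactly for $j\in I_F$. Define
$$\lambda=\frac{w-a}{\|w\|_1},\qquad\rho=\frac{Mw}{\|w\|_1}.$$
Then $\lambda\ge0$ has support $T$. Since $a\perp L$, we have $\|\lambda\|_1=1$ and $M\lambda=\rho$.

From $0<w_j\le1$ and $\sum_jw_j^2=n$, we get $\|w\|_1\ge n$ and $\|\mathbf 1-w\|_1\le k$. Moreover, $E\mathbf 1=0$, and the columns of $M$ have norm at most $2$. Lemma A.1(a), the assumption $n\ge d^3$ and (6) give
$$\|\rho\|\le\frac{C\delta\sqrt n+2k}{n}\le\frac{C\delta^3}{\sqrt d}.\tag{8}$$

We also have
$$k^{-1/2}\le\|\lambda\|\le4/R.\tag{9}$$
The lower bound is Cauchy–Schwarz. For the upper bound, we may assume $\|\lambda\|\ge1/R$. Then Lemma A.1(b) applies and gives
$$R\|\lambda\|/2\le\|G\lambda\|_1\le\|E\lambda\|_1+\|\rho\|_1\le2.$$

**Step 2: Reduction to one inner product.** For $u\in\mathbb R^m$, put $\tilde u_j=|u_j|$ if $j\in T$ and $\tilde u_j=(u_j)_-$ otherwise. By homogeneity, it suffices to show that $\ell\in L$ and $\|\tilde\ell\|\le1$ imply $\ell_i\le C/R$. Write
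$$\ell=\phi+G^\top\theta,\qquad\phi=\tau\mathbf 1+E^\top\theta.$$
Thus $\phi_{(v,p)}=\tau+\gamma_p\theta_v$, and $\phi_j=\tau$ for free $j$. Entrywise,
$$\tilde\phi_j\le\tilde\ell_j+|\langle\theta,g_j\rangle|.\tag{10}$$

Let $\varepsilon_v=\tilde\phi_{(v,1)}+\tilde\phi_{(v,-1)}$. Since $\phi_{(v,\pm1)}=\tau\pm\theta_v$,
$$|\theta_v|\le\tau+\varepsilon_v\ \text{ for all }v,\qquad|\theta_v\pm\tau|\le\varepsilon_v\ \text{ if }(v,\pm1)\in T.\tag{11}$$
By (10) and Lemma A.1(a), $\|\varepsilon\|\le C(1+\delta\|\theta\|)$. As $\delta\le1/R_0$ is small, the first part of (11) gives
$$\|\theta\|\le C(1+\tau_+\sqrt d).\tag{12}$$

Next,
$$\tau+\langle\theta,\rho\rangle=\langle\ell,\lambda\rangle\le\|\tilde\ell\|\,\|\lambda\|\le4/R.$$
By (8) and (12), $|\langle\theta,\rho\rangle|\le C\delta^3(1+\tau_+)$. We conclude that
$$\tau\le C/R,\qquad\delta\|\theta\|\le C,\qquad\|\varepsilon\|\le C.\tag{13}$$
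Using (10) and Lemma A.1(a) once more, we obtain
$$\Big(\sum_{j\in J}\tilde\phi_j^2\Big)^{1/2}\le C\Big(1+\sqrt{|J|\ln n/d}\Big)\qquad(J\subseteq I).\tag{14}$$

Block $v$ contains $R^2$ indices at which $\phi_j\le\tau-|\theta_v|/2$. Applying (14) to them and using (6) gives $R(|\theta_v|/2-\tau)\le C$. Hence $|\theta_v|\le C/R$ for every $v$, and so $\phi_i\le C/R$. It remains to prove
$$\langle\theta,g_i\rangle\le C/R.\tag{15}$$
By (12),
$$\langle\theta,g_i\rangle\le C(\delta+R\tau_+).\tag{16}$$
This settles the case $\tau\le0$, so assume $\tau>0$ from now on.

**Step 3: Counting the exceptional indices.** Call block $v$ *plain* if its intersection with $T$ is empty, $\{(v,1)\}$ or $\{(v,-1)\}$. Let $S$ be the set of indices of $T$ outside the plain blocks, including the free ones. Put $N=|S|$. At most $N$ blocks are not plain.

Let $\beta=\tau/(12\Lambda)$. We claim that at least $N/4$ indices satisfy $\tilde\phi_j\ge\beta$. Every free index of $T$ does. So consider a block $v$ that is not plain and meets $T$ in $h$ indices. We will find $h/4$ suitable indices in it. By the symmetry $p\mapsto-p$, we may assume $\theta_v\le0$.

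If $|\theta_v|\le\tau/2$, then $\phi\ge\tau/2$ on the block, and all $h$ indices of $T$ are suitable.

Otherwise put $q=\lceil h/4\rceil\le R^2$. We have $\phi_{(v,p)}\ge\tau$ for $p<0$, and $\phi_{(v,p)}$ increases with $p>0$. For $p\ge2q$,
$$\phi_{(v,p)}-\phi_{(v,q)}\ge\frac{|\theta_v|\ln2}{2\Lambda}\ge2\beta.$$
There are two cases.

- If $\phi_{(v,q)}\le-\beta$, the $q$ indices $(v,1),\dots,(v,q)$ are suitable.
- If $\phi_{(v,q)}>-\beta$, every index of $T$ in the block is suitable, except possibly $(v,1),\dots,(v,2q-1)$. For $h\ge2$, this leaves at least $h-2q+1\ge(h-1)/2\ge h/4$ indices. For $h=1$, the single index is not $(v,1)$, because the block is not plain, so it is suitable.

This proves the claim. Applying (14) to $\lceil N/4\rceil$ suitable indices gives
$$\tau\sqrt N\le C\Lambda\Big(1+\sqrt{N\ln n/d}\Big).$$
If $N>d/\ln n$, then $\tau\le C\Lambda\sqrt{\ln n/d}\le C/R^2$, and (16) proves (15). We may therefore assume
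$$N\le d/\ln n,\qquad\tau\sqrt N\le C\Lambda.\tag{17}$$

**Step 4: The signs chosen by the facet.** Put $\xi=G\lambda-\rho=-E\lambda$. On a plain block, $\xi_v=\lambda_{(v,-1)}-\lambda_{(v,1)}$, and at most one of these two entries is non-zero. Thus $\lambda$ agrees with $\psi(\xi)$ on all plain blocks. The vector
$$s=\lambda-\psi(\xi)$$
consequently has at most $3N$ non-zero entries.

The support of $\lambda$ lies in $I_0\cup S$. By (8) and (9), $\|\rho\|\le C\delta^3\|\lambda\|$. With Lemma A.1(a) and (17), this gives $\|\xi\|\le C\delta\|\lambda\|$. Hence $\|s\|\ge\|\lambda\|/2$, and in particular $N\ge1$.

Rescale $\lambda,\rho,\xi,s$ by a common positive factor so that $\|s\|=1$. The identities $\xi=G\lambda-\rho$ and $\lambda=s+\psi(\xi)$ are preserved, and now
$$\|\xi\|\le C\delta,\qquad\|\rho\|\le C\delta^3.$$

Choose $s'\in\mathcal N_N$ with $\|s-s'\|\le\delta^2$, and put $z=s'+\psi(Gs')$. The vectors $\lambda,s',z$ are supported in a set $I_0\cup J$ with $|J|\le4N$. On this set $G$ has norm at most $C\delta$. We obtain successively
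$$\begin{aligned}
\|\lambda-s'\|&\le\delta^2+\|\xi\|\le C\delta,\\
\|\xi-Gs'\|&\le\|G(\lambda-s')\|+\|\rho\|\le C\delta^2,\\
\|\lambda-z\|&\le\delta^2+\|\xi-Gs'\|\le C\delta^2,\\
\|\xi-Gz\|&\le\|G(\lambda-z)\|+\|\rho\|\le C\delta^3.
\end{aligned}$$
The last line gives $\|\xi-Gz\|_1\le C\delta^3\sqrt d=C\delta^2R$.

Since $i\in I_F$, we have $\lambda_i=0$, so $|z_i|\le C\delta^2$. Also $1/2\le\|z\|\le2$. Hence
$$\|z+\delta e_i\|-\|z\|\le\frac{2\delta|z_i|+\delta^2}{2\|z\|}\le C\delta^2.$$
Lemma A.1(c), applied to $s'$, now yields
$$\|\xi+\delta g_i\|_1-\|\xi\|_1\le C\delta^2\big(R+\sqrt{N\ln n}\big).$$

Choose $\sigma\in\{\pm1\}^d$ with $\sigma_v=\operatorname{sign}\xi_v$ if $\xi_v\ne0$, and with $\sigma_vG_{vi}=|G_{vi}|$ if $\xi_v=0$. Then $\langle\sigma,\xi\rangle=\|\xi\|_1$ and $\langle\sigma,\xi+\delta g_i\rangle\le\|\xi+\delta g_i\|_1$. It follows that
$$\langle\sigma,g_i\rangle\le C\delta\big(R+\sqrt{N\ln n}\big).\tag{18}$$

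**Step 5: Comparing $\theta$ with $\tau\sigma$.** Let $v$ be a plain block. If $\xi_v\ne0$, then $(v,-\sigma_v)\in T$, so $|\theta_v-\tau\sigma_v|\le\varepsilon_v$ by (11). If $\xi_v=0$, we use $|\theta_v|\le\tau+\varepsilon_v$ and the choice of $\sigma_v$. In both cases,
$$\theta_vG_{vi}\le\tau\sigma_vG_{vi}+\varepsilon_v|G_{vi}|.$$
For the at most $N$ other blocks, the same inequality holds with $\varepsilon_v+2\tau$ in place of $\varepsilon_v$.

Sum over $v$ and apply Cauchy–Schwarz. By (13), (17), (18) and (6),
$$\begin{aligned}
\langle\theta,g_i\rangle&\le\tau\langle\sigma,g_i\rangle+\big(\|\varepsilon\|+2\tau\sqrt N\big)\|g_i\|\\
&\le C\delta\big(1+\tau R+\tau\sqrt{N\ln n}\big)\\
&\le C\delta\Lambda\sqrt{\ln n}\ \le\ C/R.
\end{aligned}$$
This is (15). ∎

### A.6. Theorem 4.5

*Proof.* Take $R=\lceil\max(R_0,2C_1r)\rceil$. If the constant in the definition of $K$ is large enough, then $k=d+1\le K$, and so $n\ge d^3$. Fix a frame (2) for which Lemma 4.4 holds.

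Let $i\in I$ and choose a facet containing $x_i$. The vector $\ell=e_i-\Pi e_i\in L$ satisfies $\ell_i=\|\ell\|^2=1-w_i^2$. Inequality (3) gives $\|\ell\|\le1/(2r)$. Therefore
$$1\le w_i^{-2}\le\big(1-\tfrac1{4r^2}\big)^{-1}\le1+r^{-2}.$$
For $y\in L^\perp$ we have $\langle y,x_i\rangle=y_i/w_i$. This proves the frame bounds.

Now let $F$ be a facet, $i\in I_F$ and $y\in\operatorname{cone}(F)$. Then $y=\Pi u$ for some $u\ge0$ supported in $I_F$, and $\ell=u-y$ belongs to $L$. Outside $I_F$ we have $\ell_j=-y_j$, and on $I_F$ we have $(\ell_j)_-\le|y_j|$. By (3), $\ell_i\le\|y\|/(2r)$. Since $w_i\ge1/2$,
$$\langle y,x_i\rangle=\frac{u_i-\ell_i}{w_i}\ge-\frac{\|y\|}{2rw_i}\ge-\frac{\|y\|}{r}.$$
This is (1), so $X$ is $r$-certified. ∎
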